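# A square-root law for inexact function values in deterministic smooth star-convex optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines, up to logarithmic factors, how much a deterministic method gains from inexact function values on smooth star-convex problems, which may be nonconvex. The gradient is exact and $L$-Lipschitz, each function value has error at most $\delta$, the star center is within distance $R$ of the starting point, and the target accuracy is $\varepsilon$. These four numbers are known. Let $Q=LR^2/\varepsilon$ be large and put $\nu=\min\{1,\max\{Q^{-1/2},\sqrt{\delta/\varepsilon}\}\}$. (i) A restarted method with a non-descent line search, or gradient descent when $\nu>1/4$, needs $O(\nu Q\ln(2/\nu))$ evaluations. (ii) In dimension at least $Q$, every deterministic method needs $\Omega(\nu Q/\ln^7Q)$ evaluations in the worst case. (iii) Thus, for $\varepsilon/Q\le\delta\le\varepsilon$, function values improve on gradient descent by the factor $\sqrt{\varepsilon/\delta}$, and full deterministic acceleration requires $\delta$ of order at most $\varepsilon^2/(LR^2)$, again up to logarithmic factors.

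**Keywords** Function value information · Star-convex function · Non-descent line search · Oracle complexity

## 1 Introduction

The problem studied here is

$$\min_{x\in\Re^n} f(x), \tag{1.1}$$

where $f$ has a Lipschitz continuous gradient $g$ and need not be convex. Conjugate gradient methods for (1.1) take steps along $d_k=-g_k+\beta_kd_{k-1}$. The Polak–Ribière–Polyak (PRP) choice is $\beta_k=g_k^T(g_k-g_{k-1})/\|g_{k-1}\|^2$ (Polak and Ribière 1969; Polyak 1969). Following the modified secant equations of Zhang et al. (1999) and Wei et al. (2006), Yuan et al. (2021) add $\rho_{k-1}s_{k-1}/\|s_{k-1}\|^2$ to the gradient difference, where $s_{k-1}=x_k-x_{k-1}$ and

$$\rho_{k-1}=2[f(x_{k-1})-f(x_k)]+(g_k+g_{k-1})^Ts_{k-1}. \tag{1.2}$$

Under the non-descent line search of Zhou and Li (2014), they prove $\|g_k\|\to0$ and a local R-linear rate. The unmodified method has the same properties, so these theorems do not measure what the function values contribute.

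Once the gradients are known, the only new information in (1.2) is the difference $f(x_k)-f(x_{k-1})$. This difference is easily spoiled by rounding or simulation errors, which has led to special line searches (Hager and Zhang 2005; Berahas et al. 2021). We therefore ask how much function values of a given accuracy can speed up *any* method.

For convex functions they give no gain in order of magnitude. The method of Nesterov (1983) uses only gradients and attains the lower bound of Nemirovski and Yudin (1983). We consider the larger class of star-convex functions (Nesterov and Polyak 2006), which have a global minimizer $x^*$, the star center, such that

$$g(x)^T(x-x^*)\ge f(x)-f(x^*)\qquad\text{for all }x\in\Re^n. \tag{1.3}$$

Let $g$ be $L$-Lipschitz, let $\|x^*\|\le R$, and put $Q=LR^2/\varepsilon$. Starting from the origin, gradient descent reaches $f(x)-f(x^*)\le\varepsilon$ in $O(Q)$ steps. Guminov and Gasnikov (2017) and Nesterov et al. (2018) obtained $O(\sqrt Q)$ iterations by low-dimensional minimization. Hinder et al. (2020) used bisection on exact function values and obtained $O(\sqrt Q\ln Q)$ evaluations. Function values can be avoided by randomization (Wang and Wibisono 2023). In the strongly star-convex case they can also be avoided by restricting negative curvature (Hermant et al. 2024; Gupta and Wojtowytsch 2024).

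Function values are also known to help in finding stationary points, both in one dimension (Chewi et al. 2023; see also Zhou and Suzuki 2026) and for nonsmooth functions (Jordan et al. 2023). In those comparisons the values are either exact or absent. We know of no published result that determines the complexity of (1.1) under (1.3) as a function of their accuracy.

In our model, an *evaluation* at $x$ returns $g(x)$ and a number $\tilde f(x)$ with $|\tilde f(x)-f(x)|\le\delta$. A deterministic method knows $L,R,\varepsilon,\delta$. It chooses each evaluation point, and its output, as an arbitrary function of the previous answers. Let $\mathcal N$ be the least number of evaluations with which such a method guarantees accuracy $\varepsilon$ for all admissible functions and errors. Put

$$\nu=\min\Big\{1,\ \max\big\{Q^{-1/2},\sqrt{\delta/\varepsilon}\big\}\Big\}. \tag{1.4}$$

We prove that there are absolute constants $C_1,C_2,Q_0>0$ such that, for $Q\ge Q_0$ and $n\ge Q$,

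$$C_1\frac{\nu Q}{\ln^7Q}\ \le\ \mathcal N\ \le\ C_2\,\nu Q\ln\frac2\nu. \tag{1.5}$$

In this setting, and up to logarithmic factors, the result has the following consequences.

- The accelerated order $\sqrt Q$ is attainable exactly when $\delta$ is at most of order $\varepsilon^2/(LR^2)$.
- If $\delta\ge\varepsilon$, gradient descent is optimal.
- Between these thresholds the complexity is $LR^2\delta^{1/2}\varepsilon^{-3/2}$. Two more correct digits in the function values reduce the work tenfold.
- The lower bound covers every deterministic use of function values, including (1.2) and every line search.

Section 2 presents the algorithm and proves the upper bound. Section 3 proves the lower bound, which is the main part of the paper. Section 4 concludes.

## 2 Convergence properties

The algorithm couples a gradient sequence with an auxiliary sequence through a search on a segment, as in Nesterov et al. (2018) and Hinder et al. (2020). Inexact values locate a suitable point only on a short segment. We therefore restart before the segment becomes long, and show that each restart brings definite progress towards $x^*$.

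**Algorithm 1 (restarted method with a non-descent line search)**

**Step 1** Choose an integer $m\ge1$. Set $D^2=m^2\varepsilon/(128L)$ and $z=0$.

**Step 2** Start a cycle with $x_0=z_0=z$ and $k=1$.

**Step 3** Let $p_i=x_{k-1}+im^{-2}(z_{k-1}-x_{k-1})$ for $0\le i\le m^2$. If $\tilde f(p_{m^2})\le\tilde f(p_0)$, set $\bar x_k=z_{k-1}$. Otherwise find by bisection an index $i$ with $\tilde f(p_i)\le\tilde f(p_0)<\tilde f(p_{i+1})$, and set $\bar x_k=p_i$.

**Step 4** With $\bar g_k=g(\bar x_k)$ and $\alpha_k=k/(4L)$, set

$$x_k=\bar x_k-\bar g_k/L,\qquad z_k=z_{k-1}-\alpha_k\bar g_k,\qquad W_k=\|z_k-z_0\|^2+\sum_{i=1}^k\|z_i-z_{i-1}\|^2.$$

**Step 5** If $k<m$ and $W_k\le D^2$, set $k:=k+1$ and go to Step 3.

**Step 6** Record $x_k$ and $\tilde f(x_k)$, and set $z=(z_0+z_k)/2$. If fewer than $\lfloor4R^2/D^2\rfloor+1$ cycles are complete, go to Step 2.

**Step 7** Return a recorded point with the least recorded value.

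**Assumption A** (i) The gradient of $f$ is $L$-Lipschitz on $\Re^n$.

(ii) There is a global minimizer $x^*$ with $\|x^*\|\le R$ that satisfies (1.3).

(iii) Gradients are exact, and every returned function value has error at most $\delta\ge0$.

We write $f^*=f(x^*)$.

**Lemma 2.1** *Under Assumption A, Step 3 uses at most $2+\lceil2\log_2m\rceil$ evaluations, and*

$$f(\bar x_k)\le f(x_{k-1})+2\delta,\qquad \bar g_k^T(z_{k-1}-\bar x_k)\ge-2m^2\delta-\frac{L\|z_{k-1}-x_{k-1}\|^2}{2m^2}. \tag{2.1}$$

*Proof* The bisection keeps indices $i<j$ with $\tilde f(p_i)\le\tilde f(p_0)<\tilde f(p_j)$, starting from $(0,m^2)$. This gives the count and the first inequality. The second inequality is trivial if $\bar x_k=z_{k-1}$. Otherwise

$$-2\delta\le f(p_{i+1})-f(p_i)\le\bar g_k^T(p_{i+1}-p_i)+\frac{L\|z_{k-1}-x_{k-1}\|^2}{2m^4}.$$

Now use $z_{k-1}-\bar x_k=(m^2-i)(p_{i+1}-p_i)$. □

**Lemma 2.2** *Let Assumption A hold and let $16m^2\delta\le\varepsilon$. If the point recorded in a cycle satisfies $f(x_k)-f^*>3\varepsilon/4$, then*

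$$\Big\|\frac{z_0+z_k}{2}-x^*\Big\|^2\le\|z_0-x^*\|^2-\frac{D^2}{4}.$$

*Proof* For $j<k$ we have $W_j\le D^2$, and hence $\|z_j-z_0\|\le D$. Since $\bar x_j$ lies between $x_{j-1}$ and $z_{j-1}$, induction and the Cauchy–Schwarz inequality give

$$\|x_j-z_0\|\le D+\sum_{i=1}^j\frac{\|\bar g_i\|}{L}=D+4\sum_{i=1}^j\frac{\|z_i-z_{i-1}\|}{i}\le7D.$$

Thus every segment searched in the cycle has length at most $8D$. By (1.3) and (2.1),

$$\bar g_j^T(z_{j-1}-x^*)\ge f(\bar x_j)-f^*-3\varepsilon/8,\qquad1\le j\le k.$$

Put $A_j=\sum_{i\le j}\alpha_i=j(j+1)/(8L)$. Then $\alpha_j^2\le A_j/(2L)$, so the descent lemma gives $\alpha_j^2\|\bar g_j\|^2\le A_j[f(\bar x_j)-f(x_j)]$. Consequently,

$$\begin{aligned}
&\tfrac12\|z_j-x^*\|^2-\tfrac12\|z_{j-1}-x^*\|^2+\tfrac12\|z_j-z_{j-1}\|^2\\
&\quad=-\alpha_j\bar g_j^T(z_{j-1}-x^*)+\alpha_j^2\|\bar g_j\|^2\\
&\quad\le A_{j-1}[f(x_{j-1})-f^*]-A_j[f(x_j)-f^*]+2\delta A_{j-1}+\tfrac38\varepsilon\alpha_j.
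\end{aligned}$$

Sum over $j$. The last two terms contribute at most $A_k(2m\delta+3\varepsilon/8)\le A_k\varepsilon/2$. The hypothesis on $x_k$ then yields

$$\|z_k-x^*\|^2\le\|z_0-x^*\|^2-\sum_{j=1}^k\|z_j-z_{j-1}\|^2-\frac{A_k\varepsilon}{2}.$$

By the parallelogram identity,

$$\Big\|\frac{z_0+z_k}{2}-x^*\Big\|^2\le\|z_0-x^*\|^2-\frac{W_k+A_k\varepsilon}{4}.$$

At the end of a cycle, either $W_k>D^2$, or $k=m$ and $A_k\varepsilon\ge D^2$. □

**Theorem 2.1** *Let Assumption A hold and let $Q\ge1$. In every dimension, accuracy $\varepsilon$ is attained deterministically with $O(\nu Q\ln(2/\nu))$ evaluations. One may use Algorithm 1 with $m=\lfloor1/(4\nu)\rfloor$ if $\nu\le1/4$, and gradient descent otherwise.*

*Proof* If $\nu\le1/4$, then $16m^2\delta\le\varepsilon$, $m^2\le Q$ and $m\ge1/(8\nu)$. The squared distance to $x^*$ cannot fall by $D^2/4$ in all $\lfloor4R^2/D^2\rfloor+1$ cycles. By Lemma 2.2, some recorded point has error at most $3\varepsilon/4$. The output therefore has error at most $3\varepsilon/4+2\delta\le\varepsilon$. There are at most $513Q/m^2$ cycles, each using $O(m\ln(2m))$ evaluations.

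For a gradient step $x'=x-g(x)/L$, the descent lemma and (1.3) give

$$\|x'-x^*\|^2\le\|x-x^*\|^2-\tfrac2L[f(x')-f^*].$$

The function values are nonincreasing, so $\lceil Q/2\rceil$ steps suffice. This settles the case $\nu>1/4$. □

## 3 Worst-case functions

We choose orthogonal directions in response to the evaluation points, as in Nemirovski and Yudin (1983). Smoothed maxima and chains of cutoff functions appear in the lower bounds of Guzmán and Nemirovski (2015) and Carmon et al. (2020). Hiding an increase of the function between evaluation points is the idea behind the derivative-only bounds of Chewi et al. (2023) and Jordan et al. (2023).

The difficulty here is that only an increase of order $\delta$ can be hidden. A method exposes it by sampling a short interval densely. We respond by adding a new *decoy* direction to the gradient before this happens. The minimizer is displaced along the decoy only if the interval is later sampled densely. For $q$ evaluations, the decoy appears after about $\nu^2q$ visits to the interval, and the displacement is needed after about $\nu q$ visits. The gap between these two thresholds produces the square root in (1.4).

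Throughout this section, $0<\nu\le1$, $h\ge1$ is an integer, $N=2^h$ and $c=c_0/h$. Here $c_0$ is a sufficiently small absolute constant. The letter $C$ denotes absolute constants that do not depend on $c_0$. A function is *flat* at a point if it vanishes there with all its derivatives.

Fix a nondecreasing $C^\infty$ function $\omega$ that equals $0$ on $(-\infty,-1]$ and $1$ on $[0,\infty)$. Put

$$\theta(s)=\omega(s)-\omega(s-1),\qquad\sigma_r(s)=\int_0^s\theta(s'/r)\,ds'.$$

Then $\theta\ge0$ vanishes outside $(-1,1)$, $1-\theta$ is flat at $0$, $\int\theta=1$, $\sum_{i\in\mathbb Z}\theta(s-i)=1$ and $|\sigma_r|\le r$.

For a finite set $T\subset\Re$, let $B_{T,r}$ be the sum of those functions $\theta(\cdot/r-i)$ that are positive at some point of $T$. It takes values in $[0,1]$, equals $1$ on $T$, and satisfies

$$\int B_{T,r}\le2r|T|,\qquad|B_{T,r}'|\le C/r,\qquad|B_{T,r}''|\le C/r^2. \tag{3.1}$$

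### 3.1 A block with decoy directions

A *block of size $q$* is built from real inputs $t_1,\dots,t_q$, received in order. Put

$$p=\lfloor\nu^2q\rfloor,\qquad\bar p=\lfloor\nu q\rfloor,\qquad\ell=c^4/q,\qquad\lambda=(p+1)\ell/c.$$

Note that $\ell\le c\lambda$ and $\nu^2c^4\le c\lambda$. For each $i\in\mathbb Z$, called a *cell*, define

$$\chi_i(t)=[1-\theta(t/\ell)]\,\theta(t/\lambda-i).$$

Then $\theta(t/\ell)+\sum_i\chi_i(t)=1$. The input $t_j$ *marks* cell $i$ if $\chi_i(t_j)>0$, so each input marks at most two cells. A cell becomes *open* at its $(p+1)$-th mark and *full* at its $(\bar p+1)$-th mark. Every full cell is open. Let $\zeta_i=1$ if cell $i$ is eventually full, and $\zeta_i=0$ otherwise. Counting marks gives

$$\#\{\text{open cells}\}\le\frac{2q}{p+1},\qquad\sum_i\zeta_i\le\frac2\nu. \tag{3.2}$$

Let $T_i$ and $\bar T_i$ consist of the first $p$ and the first $\bar p$ inputs that mark cell $i$, or of all such inputs if there are fewer. Put

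$$b_i=B_{T_i,\ell},\qquad\bar b_i=1-(1-b_i)(1-B_{\bar T_i,\nu\ell}).$$

Then $b_i\le\bar b_i\le1$ and $\int\bar b_i\le2p\ell+2\bar p\nu\ell\le4\nu^2c^4$. Also $\int\chi_i(1-\bar b_i)\ge(1-5c)\lambda\ge\lambda/2$. Hence there is a unique $\kappa_i\in[0,8c]$ for which

$$\psi_i=\chi_i[\bar b_i-\kappa_i(1-\bar b_i)]$$

has integral zero. Define $\varphi(t)=\int_0^t\sum_i\psi_i$. Each integral $\int_{-\infty}^t\psi_i$ has modulus at most $4\nu^2c^4$, and at most two are nonzero for a given $t$. Therefore

$$|\varphi|\le16\nu^2c^4,\qquad\varphi(0)=0,\qquad\varphi\equiv0\ \text{ if }\nu q<1. \tag{3.3}$$

The function $\varphi$ is the part that will be left out of the reported values.

Each open cell receives a real variable $w_i$, its decoy. Put

$$X_i(t)=\frac1\lambda\int_{-\infty}^t\chi_i,\qquad Y(s)=\int_0^s\big[1-\theta(s'/(c\ell))\big]\,\omega(2-|s'|/\lambda)\,ds'.$$

We have $0\le X_i\le1$ and $|Y|\le3\lambda$. The function $Y$ is flat at its only zero $s=0$, so $|Y|$ is $C^\infty$. Moreover,

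$$Y'(s)+\sigma_{c\ell}'(s)=1\ \text{ if }|s|\le2\lambda,\qquad|Y(s)|\ge\lambda\ \text{ if }|s|\ge2\lambda. \tag{3.4}$$

The block consists of the functions $\Phi$ and $V$ given by

$$\begin{aligned}
H_i(t,w_i)&=2Y(w_i)+X_i(t)|Y(w_i)|+\sigma_{c\ell}(w_i)\chi_i(t)[1-b_i(t)],\\
\Phi(t,w)&=\sigma_\ell(t)+\varphi(t)+\sum_{i\text{ open}}H_i(t,w_i),\\
V(t)&=\theta(t/\ell)+\sum_i\chi_i(t)\big[\zeta_i+(1-\zeta_i)\bar b_i(t)\big].
\end{aligned}$$

**Lemma 3.1** *(i) We have $|\Phi|\le Cc^3$, $|\Phi_t|\le5$, $\|\nabla_w\Phi\|\le C\sqrt q$, and*

$$|\Phi_{tt}|\le\frac C{\nu\ell},\qquad\|\nabla_w\Phi_t\|\le\frac C\ell,\qquad\|\nabla_w^2\Phi\|\le\frac C{c\ell}.$$

*Also $0\le V\le1$, $|V'|\le C/(\nu\ell)$ and $|V''|\le C/(\nu\ell)^2$.*

*(ii) For every $(t,w)$ and every $a\in[0,1]$,*

$$a\Phi_t+\sum_{i\text{ open}}(w_i+\zeta_i)\Phi_{w_i}\ge aV(t)-Cc. \tag{3.5}$$

*Proof* Differentiation gives

$$\partial_tH_i=\chi_i|Y|/\lambda+r_i,\qquad(Y'+\sigma_{c\ell}')\chi_i(1-b_i)\le\partial_{w_i}H_i\le3, \tag{3.6}$$

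where $r_i=\sigma_{c\ell}(w_i)[\chi_i(1-b_i)]'$. By (3.1), $|r_i|\le Cc$. Since $\chi_i\ge0$, its derivative vanishes at its zeros, so $r_i=0$ when $\chi_i(t)=0$. Also $|H_i|\le C\lambda$, and $\partial_{w_i}H_i=0$ for $|w_i|\ge3\lambda$. From (3.2) and $q\lambda/(p+1)=c^3$ we obtain

$$|\Phi|+\sum_i|w_i\Phi_{w_i}|\le Cc^3. \tag{3.7}$$

Next, $|\Phi_t|\le1+3+Cc\le5$ and $\|\nabla_w\Phi\|\le3\sqrt{2q}$. At most two cells contribute to any derivative involving $t$, and $\nabla_w^2\Phi$ is diagonal. The remaining bounds in (i) thus follow from (3.1), from $\lambda\ge\ell$, and from $|Y''|+|\sigma_{c\ell}''|\le C/(c\ell)$.

For (ii), set $H_i=0$ for cells that never open, and write

$$a\Phi_t+\sum_i\zeta_i\Phi_{w_i}=a\theta(t/\ell)+\sum_iK_i,\qquad K_i=a\psi_i+a\,\partial_tH_i+\zeta_i\,\partial_{w_i}H_i.$$

If $\chi_i(t)=0$, then $K_i\ge0$. Consider one of the at most two other cells.

*Case i* The cell is not full. Then (3.6) and $\kappa_i\le8c$ give $K_i\ge a\chi_i\bar b_i-Cc$.

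*Case ii* The cell is full. Either alternative in (3.4), together with (3.6), gives

$$a\chi_i|Y|/\lambda+\partial_{w_i}H_i\ge a\chi_i(1-b_i).$$

Since $\psi_i\ge\chi_ib_i-8c$, we get $K_i\ge a\chi_i-Cc$.

Summing over the cells and using (3.7) proves (3.5). □

**Lemma 3.2** *(i) We have $V(0)=V(t_1)=\dots=V(t_q)=1$, $\Phi(0,0)=0$, $\Phi_t(0,0)=1$ and $\nabla_w\Phi(0,0)=0$.*

*(ii) Suppose that $w_i=0$ for each cell that opens after input $j$. At $(t_j,w)$, the derivatives of $\Phi$ in those variables vanish. Its other first derivatives, and the value of $\Phi-\varphi$, depend only on $t_1,\dots,t_j$ and the remaining coordinates of $w$.*

*Proof* The statements at the origin follow from $\chi_i(0)=0$. If $t_j$ marks a cell that never becomes full, then $\bar b_i(t_j)=1$. Hence $V(t_j)=1$.

For (ii), consider first $\psi_i(t_j)$. It is zero unless $t_j$ marks cell $i$. If this is one of the first $\bar p$ marks, then $\psi_i(t_j)=\chi_i(t_j)$. Otherwise the whole function $\psi_i$ is determined by earlier inputs. Thus $\varphi'(t_j)$ depends only on $t_1,\dots,t_j$.

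If cell $i$ is open once input $j$ has been received, then $H_i$ is already determined. If it opens later, then $H_i(\cdot,0)\equiv0$ and

$$\partial_{w_i}H_i(t_j,0)=\chi_i(t_j)[1-b_i(t_j)].$$

This is zero, because either $\chi_i(t_j)=0$ or $t_j\in T_i$. □

### 3.2 Assembly of the blocks

Consider the binary tree of dyadic subintervals of $\{1,\dots,N\}$. An internal node $v$ has a left half $v^-$ and a right half $v^+$. Put $m(v)=\max v^-$, $e(v)=\max v$ and $q(v)=|v|/2$. Every $j<N$ equals $m(v)$ for exactly one $v$. Let $q_j$ be the largest power of two dividing $j$, so that $q_{m(v)}=q(v)$. Then

$$\sum_vq(v)=hN/2,\qquad\sum_{j=1}^Nq_j=hN/2+N. \tag{3.8}$$

Here and below, sums over $v$ run over internal nodes.

Introduce real variables $y_1,\dots,y_N$. Write $u_j=c^{-1}\ln y_j$, with $u_j=-\infty$ if $y_j\le0$. At the root set $\Pi(s)\equiv1$ and $G=\omega(u_N)$. Then define recursively, with $m=m(v)$,

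$$\begin{aligned}
\Pi_{v^-}(s)&=\Pi_v(s),&\Pi_{v^+}(s+3)&=\Pi_v(s)\,\omega(s-u_m),\\
G_{v^-}&=G_v\,\omega(u_m),&G_{v^+}&=G_v\,[1-\omega(u_m+1)].
\end{aligned}$$

Put $J_v=\int_{-1}^0\Pi_v(s)\omega'(s)\,ds$. For internal $v$, put

$$a_v=J_v-J_{v^+},\qquad t_v=c\int_{-4}^0\Pi_v(s)\big[\omega(s)-\omega(s-u_m)\omega(s+3)\big]\,ds.$$

These are $C^\infty$ functions of $y$, since every factor is constant for small $y_j$. The function $\Pi_v$ involves only variables $y_j$ with $j<\min v$ and $q_j\ge q(v)$. The functions $t_v$ and $a_v$ involve $y_{m(v)}$ in addition. On functions of $y$, let $E=\sum_jy_j\,\partial/\partial y_j$.

**Lemma 3.3** *Let $v$ be internal and $m=m(v)$.*

*(i) We have $0\le a_v\le1$ and $Et_v=a_v-\eta_v$, where $0\le\eta_v\le1-\omega(-u_m)$.*

*(ii) If $y_m=1$, then $t_v=0$ and $\partial t_v/\partial y_m=J_v$.*

*(iii) If $u_m\ge-2$, then $J_{v'}=0$ for all nodes $v'\subseteq v^+$, and $a_{v'}=t_{v'}=0$ for the internal ones.*

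*(iv) At every $y$, all the functions $G_v$ off one root-to-leaf path are flat.*

*(v) We have $\|\nabla_yt_v\|\le C$ and $\|\nabla_y^2t_v\|\le Cc^{-2}$. For $U=a_v$ and $U=G_v$, we have $|EU|+\|\nabla_yU\|\le Cc^{-2}$ and $\|\nabla_y^2U\|\le Cc^{-3}$.*

*Proof* Each $\Pi_v$ takes values in $[0,1]$ and is a nondecreasing function of the differences $s-u_j$. Hence $\Pi_{v^+}\le\Pi_v$, so $0\le a_v\le1$. Moreover,

$$\sum_j|\partial\Pi_v/\partial u_j|=\partial_s\Pi_v=-cE\Pi_v. \tag{3.9}$$

The integrand of $t_v$ equals $\Pi_v(s)\omega(s)-\Pi_{v^+}(s+3)\omega(s+3)$. Applying (3.9) and integrating by parts gives

$$Et_v=J_v-J_{v^+}-\Pi_v(0)+\Pi_{v^+}(3)=a_v-\Pi_v(0)[1-\omega(-u_m)].$$

This proves (i). Part (ii) holds because $\omega(s+3)=1$ wherever $\omega(s)$ or $\omega'(s)$ is nonzero.

If $u_m\ge-2$, then $\Pi_{v^+}(s)=0$ for $s\le0$. The same is then true for all descendants of $v^+$, which proves (iii). For (iv), note that $\omega(u_m)$ is flat when $u_m\le-1$, whereas $1-\omega(u_m+1)$ is flat when $u_m\ge-1$.

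All the products above have at most $h+1$ factors that depend on $y$, and these involve distinct variables. A factor varies only where $|u_j|\le3h+4$, and there $|\ln y_j|\le1$. Its first and second derivatives in $y_j$ are therefore $O(c^{-1})$ and $O(c^{-2})$. As $h\le c^{-1}$, this gives every bound in (v) except the first. For the first, integration of (3.9) gives $\sum_j|\partial t_v/\partial u_j|\le2c$. □

Now let $n\ge(h+2)N$, and let $x_1,\dots,x_N\in\Re^n$ be any sequence. We attach a block of size $q(v)$ to each internal node $v$. We also choose orthonormal vectors $\xi_j$ and $\xi_{v,i}$, and use the coordinates

$$y_j(x)=1+\sqrt{\nu/q_j}\;\xi_j^Tx,\qquad w_{v,i}(x)=\xi_{v,i}^Tx/\sqrt{q(v)}.$$

The choices are made in stages $k=1,\dots,N$:

1. For each $v$ with $k\in v^+$, give $t_v(y(x_k))$ to block $v$ as its next input. This number is available because it involves only indices $j\le m(v)<k$.
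2. Choose $\xi_k$, and choose $\xi_{v,i}$ for each cell that has just opened. Take these unit vectors orthogonal to one another, to all earlier ones, and to $x_1,\dots,x_k$. Use a fixed rule that depends only on the data available at this stage.

By (3.2) and (3.8), at most $(h+1)N$ vectors are chosen, so the dimension suffices. By construction,

$$y_j(x_k)=1\ \text{ for }j\ge k,\qquad w_{v,i}(x_k)=0\ \text{ if the cell opens after stage }k. \tag{3.10}$$

Let $\Phi_v,V_v,\varphi_v,\ell_v$ belong to block $v$. Let $P$ be the convex $C^\infty$ function with $P(y)=0$ for $y\le1$ and $P'(y)=5[1-\omega(-c^{-1}\ln y)]$ for $y>1$. Define

$$\begin{aligned}
Z_v&=\Phi_v(t_v,w_v)-\sigma_{c\nu\ell_v}(y_{e(v)}-1)\,a_v\,V_v(t_v),\\
F&=\tfrac12y_N^2+\sum_{j<N}P(y_j)+\sum_vG_vZ_v,\\
\tilde F&=F-\sum_vG_v\,\varphi_v(t_v),\\
x^*&=-\sum_j\sqrt{q_j/\nu}\;\xi_j-\sum_{v,i}\zeta_{v,i}\sqrt{q(v)}\;\xi_{v,i}.
\end{aligned} \tag{3.11}$$

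**Lemma 3.4** *The functions $F$ and $\tilde F$ are $C^\infty$ on $\Re^n$ and have the following properties.*

*(i) $F\ge F(x^*)=0$, $\|x^*\|^2\le3hN/\nu$, and $F(x_k)>1/4$ for all $k\le N$.*

*(ii) $|F-\tilde F|\le\nu^2/4$, and $F=\tilde F$ if $\nu N\le1$.*

*(iii) $\nabla F(x)^T(x-x^*)\ge F(x)$ for all $x$.*

*(iv) $\|\nabla^2F\|\le Chc^{-5}$.*

*Proof* By Lemma 3.3(iv), at most $h$ terms $G_vZ_v$ are not flat at a given point. All are flat if $y_N\le e^{-c}$. Otherwise $y_N^2/2\ge1/4$. Also $|Z_v|\le Cc^3$ by Lemma 3.1.

These facts give $F\ge0$ and, by (3.10), $F(x_k)\ge1/2-Chc^3>1/4$. All $y_j$ vanish at $x^*$, so $F(x^*)=0$. The bound on $\|x^*\|$ follows from (3.2) and (3.8). This proves (i). Part (ii) follows from (3.3), since $16hc^4\le1/4$ and $q(v)\le N/2$.

For (iii), extend $E$ to functions of $x$ by $EU=\nabla U^T(x-x^*)$. Then $Ey_j=y_j$, in agreement with the earlier definition, and $Ew_{v,i}=w_{v,i}+\zeta_{v,i}$. Fix $v$, and abbreviate $\ell=\ell_v$, $\sigma=\sigma_{c\nu\ell}(y_{e(v)}-1)$ and $U=a_vV_v(t_v)$. Lemmas 3.1 and 3.3(i) give

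$$E[\Phi_v(t_v,w_v)]\ge U-Cc-5\eta_v.$$

Further, $0\le U\le1$, $|\sigma|\le c\nu\ell$, $E\sigma\le1+c\nu\ell$ and $|EU|\le C/(\nu\ell)$. Hence $E(\sigma U)\le U+Cc$, and so $EZ_v\ge-Cc-5\eta_v$. Since $0\le G_v\le1$ and $|EG_v|\,|Z_v|\le Cc$,

$$E(G_vZ_v)-G_vZ_v\ge-Cc-5\eta_v.$$

Convexity and $P(1)=0$ give $yP'(y)-P(y)\ge P'(y)$, and $P'(y_{m(v)})\ge5\eta_v$. The terms $P(y_j)$ therefore compensate all the terms $5\eta_v$. If $y_N>e^{-c}$, we obtain

$$EF-F\ge\tfrac14-Chc=\tfrac14-Cc_0\ge0.$$

If $y_N\le e^{-c}$, all block terms are flat and the inequality is immediate.

For (iv), write $q=q(v)$ and $\gamma=\sqrt{\nu/q}\le1$, so that $\nu\ell=c^4\gamma^2$. The gradients of the coordinates are mutually orthogonal and have norm at most $1$. Those of the $y_j$ in $Z_v$ have norm at most $\gamma$, and those of the $w_{v,i}$ have norm $q^{-1/2}$. In particular, $\|\nabla t_v\|\le C\gamma$. By Lemmas 3.1(i) and 3.3(v), the function $\Phi_v(t_v,w_v)$ has gradient norm at most $C$ and Hessian norm at most

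$$C\Big(\frac{\gamma^2}{\nu\ell}+\frac1{\ell q}+\frac1{c\ell q}+c^{-2}\Big)\le Cc^{-5}.$$

For the other part of $Z_v$ we have

$$|\sigma|\le c^5\gamma^2,\quad\|\nabla\sigma\|\le\gamma,\quad\|\nabla^2\sigma\|\le Cc^{-5},\quad\|\nabla U\|\le\frac C{c^4\gamma},\quad\|\nabla^2U\|\le\frac C{c^8\gamma^2}.$$

The product rule gives $\|\nabla Z_v\|\le C$ and $\|\nabla^2Z_v\|\le Cc^{-5}$, and then $\|\nabla^2(G_vZ_v)\|\le Cc^{-5}$. At most $h$ of these terms contribute at any point. The remaining terms of $F$ are separable in $y$ and have total Hessian norm at most $C/c$. □

The functions in (3.11) depend on the whole sequence. The next lemma shows that the answers at $x_k$ do not depend on later points.

**Lemma 3.5** *The vector $\nabla F(x_k)$ and the number $\tilde F(x_k)$ depend only on $x_1,\dots,x_k$.*

*Proof* All quantities are evaluated at $x_k$. By (3.10), $u_j=0$ for $j\ge k$. Thus $P(y_j)$ and all the functions $G_v$ have zero derivative in these $y_j$. We distinguish three kinds of internal nodes.

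*Case i* Let $k<\min v$. Some ancestor $v'$ has $k\in v'^-$ and $v\subseteq v'^+$. Then $u_{m(v')}=0$, so $G_v$ vanishes near $x_k$.

*Case ii* Let $k>\max v$. Then $Z_v$, $\varphi_v$ and all the directions they involve were fixed before stage $k$. Later coordinates enter only through factors $\omega(u_j)$ of $G_v$, which have value $1$ and derivative $0$.

*Case iii* Let $k\in v$. The factors $\omega(u_j)$ of $G_v$ have $j\ge k$, so again they have value $1$ and derivative $0$. If $u_j\le-2$ in all the other factors $1-\omega(u_j+1)$, then $G_v=1$ and $\nabla G_v=0$. If not, Lemma 3.3(iii) gives $J_v=a_v=t_v=0$. In both situations,

$$G_vJ_v=J_v,\qquad G_va_v=a_v,\qquad\varphi_v(t_v)\nabla G_v=0. \tag{3.12}$$

If $k\in v^-$, then $(t_v,w_v)=(0,0)$ by (3.10) and Lemma 3.3(ii). If $k\in v^+$, then $t_v$ is the current input of block $v$. So $V_v(t_v)=1$ by Lemma 3.2(i). As $y_{e(v)}=1$, we obtain

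$$\nabla(G_vZ_v)=G_v\nabla[\Phi_v(t_v,w_v)]+(\Phi_v-\varphi_v)\nabla G_v-a_v\nabla y_{e(v)}. \tag{3.13}$$

The contribution of $v$ to $\tilde F$ is $G_v(\Phi_v-\varphi_v)$.

By these three cases and Lemma 3.2, $\tilde F(x_k)$ is determined by $x_1,\dots,x_k$. So are the derivatives of $F$ in all coordinates chosen by stage $k$. The derivatives in later decoys vanish. It remains to prove that

$$\partial F/\partial y_j=0\qquad\text{for }j>k. \tag{3.14}$$

The only possible contributions come from $y_N^2/2$ and from nodes $v\ni k$ with $m(v)=j$ or $e(v)=j$. If no node containing $k$ ends at $j$, then $j\ne N$, no node containing $k$ has $m(v)=j$, and (3.14) holds.

Otherwise the nodes that contain $k$ and end at $j$ form a chain $v_1\supset\dots\supset v_r$. They are internal, $v_{i+1}=v_i^+$, and $k\in v_r^-$. By (3.13), node $v_i$ contributes $-a_{v_i}$. There is exactly one further contribution:

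- If $v_1$ is the root, then $y_N^2/2$ contributes $1=J_{v_1}$.
- Otherwise $v_1$ is the left half of its parent $v$. This parent contributes $G_vJ_v=J_{v_1}$, by Lemma 3.2(i), Lemma 3.3(ii) and (3.12).

The sum telescopes:

$$\frac{\partial F}{\partial y_j}=J_{v_1}-\sum_{i=1}^r\big(J_{v_i}-J_{v_i^+}\big)=J_{v_r^+}.$$

Finally $m(v_r)\ge k$, so $u_{m(v_r)}=0$, and Lemma 3.3(iii) gives $J_{v_r^+}=0$. □

### 3.3 The complexity bounds

**Theorem 3.1** *There are absolute constants $C_1,Q_0>0$ with the following property. Let $L,R,\varepsilon>0$ and $\delta\ge0$, let $Q=LR^2/\varepsilon\ge Q_0$ and $n\ge Q$, and define $\nu$ by (1.4). For every deterministic method that makes fewer than $C_1\nu Q/\ln^7Q$ evaluations, there are $f,\tilde f\in C^\infty(\Re^n)$ satisfying Assumption A for which the output $\hat x$ has $f(\hat x)-f^*>\varepsilon$.*

*Proof* With $c_0$ fixed, Lemma 3.4(iv) reads $\|\nabla^2F\|\le C_3h^6$ for an absolute constant $C_3\ge1$. Let $h\ge1$ be the largest integer such that

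$$12C_3h^72^h\le\nu Q. \tag{3.15}$$

It exists for large $Q_0$, because $\nu Q\ge\sqrt Q$. Maximality and $h\le\log_2Q$ give $N=2^h\ge C_1\nu Q/\ln^7Q$ for a suitable $C_1$. Also $(h+2)N\le Q\le n$.

Put $\tau^2=3hN/(\nu R^2)$. For any sequence $x_1,\dots,x_N$, construct $F$ and $\tilde F$, and set

$$f(x)=4\varepsilon F(\tau x),\qquad\tilde f(x)=4\varepsilon\tilde F(\tau x).$$

By Lemma 3.4, $f$ is star-convex about $x^*/\tau$, which has norm at most $R$. By (3.15), $\|\nabla^2f\|\le4\varepsilon\tau^2C_3h^6\le L$.

If $\nu\le\sqrt{\delta/\varepsilon}$, then $|f-\tilde f|\le\varepsilon\nu^2\le\delta$. Otherwise $\nu=Q^{-1/2}$, so $\nu N\le\nu^2Q=1$ and $f=\tilde f$. Thus Assumption A holds for every sequence.

We may assume that the method makes exactly $N-1$ evaluations, and we regard its output as its $N$-th point. Define $x_k$ inductively as $\tau$ times its $k$-th point. By Lemma 3.5, the answers at that point are the same for every continuation of $x_1,\dots,x_k$. They therefore determine the next point.

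The completed sequence defines a pair $f,\tilde f$ on which the method makes exactly this run. By Lemma 3.4(i),

$$f(\hat x)-f^*=4\varepsilon F(x_N)>\varepsilon.\qquad\square$$

**Theorem 3.2** *For $Q\ge Q_0$ and $n\ge Q$, the deterministic complexity under Assumption A satisfies (1.5). In particular, if $\delta=\varepsilon Q^{-s}$ with $0\le s\le1$, then*

$$\mathcal N=Q^{1-s/2}(\ln Q)^{O(1)},$$

*where the exponent $O(1)$ is bounded in modulus by an absolute constant.*

*Proof* Combine Theorems 2.1 and 3.1. For the stated $\delta$, formula (1.4) gives $\nu=Q^{-s/2}$. □

## 4 Conclusion

For deterministic minimization of smooth star-convex functions in high dimension, function values with error $\delta$ give a speedup of $\sqrt{\varepsilon/\delta}$, up to logarithmic factors. The gain begins at $\delta=\varepsilon$ and reaches the accelerated order at $\delta=\varepsilon^2/(LR^2)$. A restarted method with a non-descent line search attains this gain, and no deterministic use of the same information does substantially better.

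The theorem concerns bounded errors chosen in the worst way. It gives no lower bound for randomized methods, and it does not say that a modified PRP method attains the optimal order. No numerical experiments are reported. Questions left open here include the exact logarithmic factor, the corresponding law for linear convergence under strong star-convexity, and whether a conjugate gradient formula based on (1.2) can match Theorem 2.1.
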